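# Worst-case limits of branch-and-cut for physical mapping with nonoverlapping probes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *2-Consecutive-Ones Mapping*, the order of probes along a chromosome is reconstructed by erasing as few ones as possible from a hybridization matrix. Christof and Kececioglu bound this number from below by a linear program with cycle, degree, and augmented degree inequalities. We study how far their bound can be raised. For matrices in which no row has exactly three ones, the worst-case ratio of the optimum to the bound is exactly 3/2. The ratio stays 3/2 after adding every inequality that follows from the degree condition and every valid inequality on a bounded number of probes, and lowering it by a constant through branching on variables can take exponentially many nodes. For arbitrary matrices the worst-case ratio lies between 3/2 and 5/3, while without the augmented inequalities it is at least 5/3. The upper bounds are constructive. They give a polynomial-time 5/3-approximation for 2-Consecutive-Ones Mapping, and a 3/2-approximation for deleting edges of minimum weight from a graph so that only disjoint paths remain.

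**Keywords** Computational biology, physical mapping of chromosomes, consecutive ones property, integrality gap, branch-and-cut, co-path set

## 1 Introduction

A physical map records the order of landmarks along a chromosome. In the sampling-without-replacement protocol the landmarks are nonoverlapping clones, called probes, and the evidence for their order is a matrix showing which other clones hybridize to them. A clone can truly overlap at most two probes, and these must be neighbors. Christof and Kececioglu [4] look for the order that explains the matrix with the fewest false positives, and compute it by branch-and-cut.

The success of such a computation depends on the lower bound supplied by its linear program. On the eight chromosomes of *Aspergillus nidulans*, the maps reported in [4] remained 3 to 8 percent above their lower bounds after a day of computing. In this paper we ask how large the discrepancy can be on any input, which is the same as asking how much could ever be gained from better cutting planes.

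We show that no family of cutting planes can raise the bound of the full linear program by more than a factor of 5/3. When no row has exactly three ones the factor is 3/2, and this is attained by matrices on which large classes of further cuts gain nothing. For unrestricted matrices we do not determine the exact factor.

**Related work** No worst-case guarantee is given in [4]. When every row has two ones, the problem is to delete edges from a graph so that disjoint paths remain, with repeated rows acting as edge weights. This is the *co-path set* problem, for which Chen, Lin and Wang [2] give a 10/7-approximation in the unweighted case. With weights, the best earlier ratio we know of is 2, obtained by removing the lightest edge from each cycle of a maximum-weight 2-matching. Algorithms for the maximum traveling salesman problem, such as that of Dudycz, Marcinkowski, Paluch and Rybicki [5], approximate the weight that is kept, which gives no ratio for the weight that is deleted.

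Our rounding counts the tight constraints at an extreme point and discards degree constraints once they are harmless. This technique comes from the work of Goemans [7] and Singh and Lau [9] on bounded-degree spanning trees. Their solutions may exceed the degree bounds, which a map cannot do. The value 3/2 in our rounding theorem is foreshadowed by the theorem of Akiyama, Exoo and Harary [1] that a cubic graph splits into two collections of disjoint paths. Fractional covers of multigraphs by bounded-degree forests are studied by Wdowinski [10].

**Plan of the paper** Section 2 defines the problem and its relaxations. Section 3 constructs matrices with a large gap. Section 4 passes from matrix entries to pairs of probes, Section 5 states the rounding theorem, and Section 6 uses it to construct a map. We end with open questions. The rounding theorem is proved in the Appendix.

## 2 The problem

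Let $H$ be a 0-1 matrix whose rows are clones and whose columns are probes. A matrix with at most two ones per row has a *graph*, in which two columns are adjacent if some row has ones in both. A *linear forest* is a set of edges forming vertex-disjoint paths.

**Definition 1 (2-Consecutive-Ones Mapping [4])** Given $H$, erase the fewest ones so that each row retains at most two and the graph of the result is a linear forest. We write $\mathrm{OPT}(H)$ for this number. □

The integer program of [4] has a variable $x_{ij}$ for each one of $H$, and minimizes $\sum(1-x_{ij})$ over these variables. We read $x_{ij}$ as 0 where $H$ has a zero. The constraints are

$$0\le x_{ij}\le 1,\qquad \sum_j x_{ij}\le 2, \tag{1}$$

together with the *cycle* and *degree inequalities*

$$\sum_{i=1}^k \left(x_{r_ic_i}+x_{r_ic_{i+1}}\right)\le 2k-1, \tag{2}$$

$$\sum_{i=1}^k \left(x_{r_ic}+x_{r_ic_i}-1\right)\le 2. \tag{3}$$

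Here $k\ge3$, the rows and columns named in an inequality are distinct, and $c_{k+1}$ means $c_1$. The *augmented degree inequalities* are

$$\sum_{i=1}^k \left(x_{r_ic}+x_{r_ic_i}-1\right)+\sum_{i=1}^l\Big(2x_{s_ic}+\sum_{j\in D_i}x_{s_ij}-2\Big)\le 2, \tag{4}$$

where the $k+l\ge 3$ rows are distinct and the sets $\{c_i\}$ and $D_i$ partition the columns other than $c$.

Let $L(H)$ be the value of the linear program with constraints (1)–(3), and $L^+(H)$ its value with (1)–(4). Then $L\le L^+\le \mathrm{OPT}$.

## 3 Matrices with a large gap

Call an inequality *degree-valid* if it holds for every 0-1 solution of (1) whose graph has maximum degree at most 2. This class includes (3) and (4). Indeed, at such a solution each term in parentheses is at most 1, and different positive terms give different neighbors of $c$.

Call an inequality *$t$-local* if it holds for all feasible integer solutions and its nonzero coefficients lie in at most $t$ columns. This covers cuts copied from polytopes of small instances, as in [3].

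**Theorem 1** *For all $t,q\ge1$ there is a matrix with two ones per row and $\mathrm{OPT}=3q$ for which the following hold.*

(i) *The linear program consisting of (1), (2), and all degree-valid and $t$-local inequalities has value at most $2q$.*

(ii) *A tree that branches on variables, uses these inequalities, and proves a lower bound of $(2+\epsilon)q$ has at least $2^{\epsilon q}$ leaves.*

**Proof** A *block* consists of two disjoint paths with $t$ edges each, one from $a$ to $c$ and one from $b$ to $d$, and four *cross edges* $ab,bc,cd,da$. Take $q$ disjoint blocks, with a column for each vertex and a row for each edge. A block has $2t+2$ vertices and $2t+4$ edges, so it costs at least 3.

The paths form a Hamiltonian cycle of the block with $\{ab,cd\}$, and another with $\{bc,da\}$. Breaking either cycle at any edge gives a solution of cost 3. In particular, each variable takes each of the values 0 and 1 in some solution of cost 3.

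(i) Give one entry of each cross edge the value 1/2, and all other entries the value 1. This costs 2 per block. The point is the average of two 0-1 matrices whose graphs consist of Hamiltonian cycles of the blocks, so it satisfies all degree-valid inequalities. A $t$-local inequality ignores some column of every block. Zeroing those columns makes both matrices feasible, so the inequality holds. Finally, (2) is trivial if it involves a zero of $H$. Otherwise it describes a cycle in a block, and every such cycle has at least two cross edges.

(ii) Walk down the tree as follows. The first time a variable of a block is branched on, choose its value by a fair coin, and fix a solution of cost 3 for the block that has this value. At later branchings in that block, follow the fixed solution. After $j$ coin tosses, the argument of (i) gives a feasible point of cost $2q+j$ at the current node. So the walk tosses at least $\epsilon q$ coins, and reaches any given leaf with probability at most $2^{-\epsilon q}$. □

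Rows with three ones give a larger gap when the augmented inequalities are absent.

**Theorem 2** *There is an $8\times6$ matrix with $\mathrm{OPT}\ge5$ and $L\le3$.*

**Proof** The columns are $u_i$ and $v_i$, for $i$ modulo 3. The rows, and the value given to each of their entries, are as follows.

| Rows | Value of each entry |
|---|---|
| $\{u_i,v_i\}$, for $i=1,2,3$ | $1$ |
| $\{v_i,u_{i+1}\}$, for $i=1,2,3$ | $5/6$ |
| $\{u_1,u_2,u_3\}$ and $\{v_1,v_2,v_3\}$ | $2/3$ |

This point has cost 3 and satisfies (1). In (3), the three rows through $c$ contribute at most $1$, $2/3$ and $1/3$, and other rows contribute at most 0.

Inequality (2) asks that the quantities $2-x_{r_ic_i}-x_{r_ic_{i+1}}$ sum to at least 1. They equal $0$, $1/3$ and $2/3$ for the three kinds of row. A cycle with no row of the third kind uses all three of the second kind. A cycle with one row of the third kind uses at least one of the second. A cycle with two has sum at least $4/3$.

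No two rows share a pair of columns, so at most five rows can retain two ones. Hence at most 13 of the 18 ones survive. □

## 4 A relaxation on pairs of probes

Call a row *short* if it has two or three ones. For a vector $y$ on the edges of a graph, $y(A)$ denotes its sum over $A$. We write $\delta(v)$ for the edges at $v$, and $E[S]$ for the edges with both ends in $S$.

The *pair relaxation* has the variables $x$, the original objective, and constraints (1). It also has a variable $y_e\in[0,1]$ for each edge of the complete graph on the columns, subject to

$$y_{jk}\ge x_{ij}+x_{ik}-1 \quad\text{for each short row $i$ with ones in columns $j$ and $k$},$$

$$y(\delta(v))\le2 \quad\text{for each column } v,\qquad y(C)\le|C|-1\quad\text{for each cycle } C. \tag{5}$$

The cycle constraints are separated by finding a shortest cycle under the lengths $1-y_e$, so this program can be solved in polynomial time [8].

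**Lemma 1** *The value of the pair relaxation is at most $L^+(H)$. If no row has exactly three ones, it is at most $L(H)$.*

**Proof** Given $x$, take each $y_e\ge0$ as small as the short rows allow. For each positive $y_e$ choose a row that determines it. If row $i$ is chosen for both $cj$ and $ck$, then

$$y_{cj}+y_{ck}=2x_{ic}+x_{ij}+x_{ik}-2\le x_{ic}\le1.$$

So each row contributes at most 1 to $y(\delta(c))$, and we may assume that at least three rows contribute. If none is chosen twice at $c$, then $y(\delta(c))\le 2$ is an instance of (3). Otherwise it follows from (4), after putting all unused columns into one set $D_i$.

The constraint for a cycle is immediate if one of its edges has $y_e=0$, or if two have the same chosen row. Otherwise it is an instance of (2). □

The next lemma shows that shrinking $y$ moves it into the forest polytope.

**Lemma 2** *Let $y$, with entries in $[0,1]$, satisfy (5), and let $p_e\le\max\{y_e/2,\,(3y_e-1)/2\}$ for all $e$. Then*

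$$p(E[S])\le|S|-1\quad\text{for all nonempty } S. \tag{6}$$

**Proof** Let $|S|\ge2$, let $B=\{e\in E[S]: y_e>1/2\}$, and put $z=|B|-y(B)$ and $j=|B|-|S|$. Since $y(E[S])\le|S|$,

$$2p(E[S])\le y(E[S])+\sum_{e\in B}(2y_e-1)\le 2|S|+j-2z.$$

We are therefore done if $2z\ge j+2$.

This is trivial for $j\le-2$, and for $j\ge2$ it follows from $z\ge j$. If $j=0$, then $B$ contains a cycle, so $z\ge1$. If $j=1$, then $B$ contains two cycles, and a third in their symmetric difference. No edge is on all three, so $2z\ge3$.

There remains the case $j=-1$ and $z<1/2$. By (5), $B$ has no cycle and no vertex of degree three or more, so it is a path through all of $S$. The other edges of $E[S]$ that meet an interior vertex have total $y$-value at most $2z$. The edge that closes the path into a cycle, if there is one, has value at most $z$. Hence $p(E[S])\le(|S|-1-\frac32z)+\frac32z$. □

## 5 Rounding to paths

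A row with three ones gains nothing from a second edge among its columns. We therefore need a rounding procedure that can keep certain adjacent edges from duplicating each other.

**Definition 2** A *bundled graph* $G=(V,E)$ is a loopless multigraph with a *bundle* $X_v\subseteq\delta(v)$ at each vertex. A bundle is empty or has at least two edges. If two vertices are joined by parallel edges, at least one of them has an empty bundle. A vertex is *free* if its bundle is empty and it has at most two edges.

For $p\in[0,1]^E$, put $g_v=p(X_v)$ and $h_v=p(\delta(v)\setminus X_v)$. The polytope $Q(G)$ consists of all $p\in[0,1]^E$ that satisfy (6) and, at every vertex that is not free,

$$h_v+2g_v\le 2\qquad\text{if } X_v\ne\emptyset \text{ and } |\delta(v)\setminus X_v|\le1, \tag{7}$$

$$h_v+\tfrac32g_v\le\tfrac32\qquad\text{otherwise.} \tag{8}$$

□

A *target* is a single edge, or a pair of edges from one bundle. Give each target $A$ a rational weight $w_A$. Weights must be nonnegative, except that a single edge lying in at most one bundle may have negative weight. The *score* $\Phi(F)$ of an edge set $F$ is the total weight of the targets it meets.

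**Theorem 3** *Given a bundled graph $G$, such weights $w$, and a rational $p\in Q(G)$, one can find in polynomial time a linear forest $F$ that contains every edge with $p_e=1$ and satisfies*

$$\Phi(F)\ge\sum_A w_A\,p(A).$$

The proof is in the Appendix. Free vertices may have $p$-degree 2, which is essential here: a path that costs the linear program nothing must be kept whole.

## 6 Constructing a map

**Theorem 4** *A solution to 2-Consecutive-Ones Mapping can be found in polynomial time whose cost is*

(i) *at most $\frac32L(H)$, if no row of $H$ has exactly three ones;*

(ii) *at most $\frac53L^+(H)$, for every $H$.*

*The same holds when the cost of each row is multiplied by a nonnegative rational weight.*

**Proof** Let $(x,y)$ be optimal for the pair relaxation. A linear forest on the columns *links* a row if it has an edge between two ones of that row. It yields a solution in which a row with $r\ge1$ ones costs $r-2$ if linked and $r-1$ otherwise.

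Rows with at most one 1 cost nothing. A row with $r\ge4$ costs at most $r-1\le\frac32(r-2)$, while its fractional cost is at least $r-2$.

A row whose two ones form the edge $e$ has fractional cost at least $1-y_e$. For a row whose three ones span the triangle $T$, put $t=\min\{1,y(T)\}$. If its variables sum to $\sigma$, then $\sigma\le2$ and $y(T)\ge2\sigma-3$. Its fractional cost is therefore at least $(3-t)/2$.

We will define $p$, let $G$ consist of the edges with $p_e>0$, and assign to each short row a target $A$ among its columns, or else $A=\emptyset$. The weight of a target is the total weight of its rows. By Theorem 3, the resulting solution costs no more than if each short row cost $r-1-p(A)$. A row with two ones is assigned its own edge whenever that edge is in $G$.

(i) Put $p_e=\max\{0,(3y_e-1)/2\}$ and use no bundles. Lemma 2 gives (6). A vertex with at least three edges has $h_v\le(6-3)/2$, which is (8). Since $1-p_e\le\frac32(1-y_e)$, the claim follows from Lemma 1.

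(ii) Call $e$ *large* if $y_e\ge5/9$, and *small* otherwise. For large edges put

$$p_e=\max\{1/3,\ (5y_e-2)/3\},$$

which is at most $(3y_e-1)/2$. Let $R_v$ be $3/2$ minus the $p$-sum of the large edges at $v$. For small edges $e=uv$ put

$$p_e=\max\big\{0,\ \min\{y_e/2,\ y_e-1/6,\ R_u,\ R_v\}\big\}.$$

The small edges of $G$ at a vertex form its bundle, provided there are at least two.

*Feasibility.* Lemma 2 again gives (6). A vertex with at most one large edge is either free or satisfies $h_v+2g_v\le y(\delta(v))\le2$, which is (7).

Let $\lambda_v$ be 2 minus the $y$-sum of the large edges at $v$, so the small edges at $v$ have $y$-sum at most $\lambda_v$. No vertex has four large edges. With two we have $R_v\ge(3\lambda_v-1)/2$, and with three we have $R_v\ge3\lambda_v/2$. Consider such a vertex.

- If it has no small edge in $G$, it is free or has $R_v\ge0$.
- If it has one, then (8) holds because $p_e\le R_v$.
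- If it has two or more, then $g_v\le\lambda_v-1/3\le\frac23R_v$, which is (8).

Thus $p\in Q(G)$.

*A bound for small edges.* Define the nondecreasing function

$$\rho(\lambda)=\max\{0,\ (3\lambda-1)/2,\ (10\lambda-3)/12\}.$$

At a vertex with two or three large edges, $\max\{0,R_v\}\ge\rho(\lambda_v)$. The bounds above give this unless there are exactly two large edges and $\lambda_v<3/8$. In that case both have $y_e>5/8$, so $R_v=(10\lambda_v-3)/6$ and the inequality again holds. At all other vertices $R_v\ge1/2$. Consequently, if $e$ is small, $y_e\ge\xi$, and $\lambda_v\ge\mu$ at both ends of $e$, then

$$p_e\ge\min\{\xi/2,\ \xi-1/6,\ \rho(\mu)\}. \tag{9}$$

*Rows with two ones.* Taking $\xi=\mu=y_e$ in (9) shows that $p_e\ge(5y_e-2)/3$ for small edges as well as large ones. Hence $1-p_e\le\frac53(1-y_e)$.

*Rows with three ones.* It suffices to find $A$ with $p(A)\ge(5t-3)/6$, since then $2-p(A)\le\frac53\cdot\frac{3-t}2$. A large edge of $T$ serves as $A$.

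If $T$ has no large edge, scale its three $y$-values down to numbers $a\ge b\ge c$ with sum $t$. Let $A$ consist of those of the corresponding edges $e_a,e_b$ that lie in $G$. If both do, they share a bundle.

For $\xi\in\{a,b\}$, inequality (9) applies to $e_\xi$ with $\mu=\xi+c$. Put $\psi(\xi)=(10\xi+5c-3)/12$, so that $\psi(a)+\psi(b)=(5t-3)/6$. Since $c\le\xi$ and $c\le1/3$, we have $\xi-1/6\ge\psi(\xi)$. Also $\rho(\xi+c)\ge\psi(\xi)$. Therefore

$$p_{e_\xi}\ge\min\{\xi/2,\ \psi(\xi)\}.$$

If $\psi(a)\le a/2$, then $\psi(b)\le b/2$ as well, and we are done. Otherwise $p_{e_a}\ge a/2$. Each of the three terms in (9) for $e_b$ is at least $(b+c)/2-1/6$. Hence $p(A)\ge t/2-1/6\ge(5t-3)/6$, because $t\le1$.

Summing over the rows and applying Lemma 1 completes the proof. □

Combining Theorems 1 and 4 gives the following.

**Corollary 1** *Over matrices with $L^+>0$ and no row of exactly three ones, the maximum of $\mathrm{OPT}/L^+$ is $3/2$. Over all matrices with $L^+>0$, its supremum lies between $3/2$ and $5/3$. The weighted co-path set problem has a polynomial-time $3/2$-approximation.*

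## 7 Conclusion

The full linear program of Christof and Kececioglu always certifies at least three fifths of the minimum number of false positives. It certifies two thirds when no row has exactly three ones. The fraction two thirds cannot be raised by degree-valid cuts or by cuts on a bounded number of probes.

**Further research** The main open question is the exact ratio in the presence of rows with three ones. We know of no matrix with $\mathrm{OPT}>\frac32L^+$. If there is none, then Theorem 2 shows that the augmented inequalities strictly improve the worst case. It would also be useful to know how much is gained by imposing the forest inequalities (6) on $y$, since they cut off the fractional point of Theorem 1.

## A Proof of the rounding theorem

We use Edmonds' theorem [6] that a nonnegative vector satisfying (6), with equality for $S=V$, is a convex combination of spanning trees. Two parallel edges count as a cycle.

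Put $W_e=\sum_{A\ni e}w_A$, so that our goal is $\Phi(F)\ge W\cdot p$. If $F$ has at most one edge from each bundle, then $\Phi(F)=W(F)$. At a vertex that is not free, either of (7) and (8) implies

$$h_v+g_v\le\tfrac32\qquad\text{and}\qquad h_v+2g_v\le2. \tag{10}$$

It follows that membership in $Q$ is preserved when edges are deleted, provided we empty any bundle that is left with one edge.

An edge is *unit* if $p_e=1$ and *fractional* if $0<p_e<1$. The unit edges form disjoint paths. We prove that $F$ exists by induction on $|E|+\sum_v|X_v|$, and consider running time at the end.

**Simplification** Replace $p$ by an extreme point of $Q(G)$ that maximizes $W\cdot p$ subject to keeping the unit edges unit.

If some $p_e=0$, delete $e$ from the graph and from all targets, and apply induction.

If $p>0$ and some vertex with a nonempty bundle has a unit edge, that edge is outside the bundle, since $g_v\le1$. A linear forest containing it has at most one edge of the bundle. Split each pair target of this bundle into two single targets of the same weight, and empty the bundle. By (10), induction applies.

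So assume that neither step is possible. In particular, an interior vertex of a unit path has no other edges.

Call $S$ *tight* if (6) holds with equality. If $S$ is tight and $|S|\ge2$, then (6) for $S\setminus\{v\}$ shows that each $v\in S$ has $p$-degree at least 1 within $S$. Call such an $S$ a *core* if each of its vertices has at least two edges in $E[S]$. By repeatedly removing vertices with only one edge, we see that every tight set either induces only unit edges or contains a core.

For a vertex $v$ of a core $S$, put

$$d_v=2-p(\delta(v)\cap E[S]),\qquad o_v=p(\delta(v)\setminus E[S]).$$

Then $0\le d_v\le1$ and $\sum_{v\in S} d_v=2$. A vertex with $o_v>0$ is not free, and by (10) every vertex that is not free has

$$d_v\ge\tfrac12+o_v. \tag{11}$$

Thus all but at most four vertices of a core are free.

**Case 1: Some core $S$ has $E[S]\ne E$.** The induction hypothesis holds on the subgraph induced by $S$, for all nonnegative weights. By the separating hyperplane theorem, there is a random linear forest $P\subseteq E[S]$ that meets each target $A$ of this subgraph with probability at least $p(A)$.

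Since $p(E[S])=|S|-1$, the forest $P$ is always a path through all of $S$, and contains each edge with probability exactly $p_e$. The bounds for pairs then show that $P$ never has two edges from one bundle. Vertex $v$ is an end of $P$ with probability $d_v$.

Call a linear forest in $E[S]$ *open at $v$* if it has at most one edge at $v$ and no edge of $X_v$. We claim that

$$\Pr(P\text{ is open at }v)\ge2o_v. \tag{12}$$

Assume $o_v>0$. The probability is at least $d_v-p(X_v\cap E[S])$, where $d_v=2-h_v-g_v+o_v$. If every edge leaving $S$ at $v$ is in $X_v$, this lower bound equals $2-h_v-2g_v+2o_v\ge2o_v$.

Otherwise $v$ is governed by (8). For under (7), all its edges within $S$ would be in $X_v$, giving $g_v\ge1$ and $h_v>0$. Now (8) gives $o_v+(1+g_v)/2\le d_v\le1$, and so $d_v-g_v\ge o_v+(1-g_v)/2\ge2o_v$. This proves (12).

Form $G'$ by replacing $S$ with two vertices $s,s'$ that have empty bundles and are joined by a unit edge of weight zero. We attach each edge $e$ leaving $S$ to $s$ or $s'$, and give it a set $N(e)\subseteq S$, as follows. Let $o=\sum_{v\in S} o_v$.

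(a) If $o\le1/2$, attach all these edges to $s$, and let $N(e)$ consist of the end of $e$ in $S$.

If $o>1/2$, then by (11) exactly two vertices $u,v$ of $S$ are not free, and $0<o_u,o_v\le1/2$. Attach the edges leaving at $u$ to $s$, and those leaving at $v$ to $s'$.

(b) If $S=\{u,v\}$, these vertices are joined by parallel edges, so we may assume $X_v=\emptyset$. Every forest in $E[S]$ is then open at $v$. Put $N(e)=\{u\}$ for edges at $u$, and $N(e)=\emptyset$ for edges at $v$.

(c) If $|S|\ge3$, put $N(e)=\{u,v\}$ for all leaving edges.

After subdividing the probability space, there are disjoint events, one of probability $p_e$ for each leaving edge with $N(e)\neq\emptyset$, on which $P$ is open throughout $N(e)$. In (a) and (b) this follows from the supply-and-demand form of Hall's theorem. Indeed, $P$ is open at no more than two vertices, so by (12) it is open somewhere in a set $I$ with probability at least $\sum_{v\in I}o_v$.

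In (c), the ends of $P$ are $u$ and $v$ with probability at least $d_u+d_v-1\ge o$. All other vertices of $S$ have exactly two edges, so only one path through $S$ has these ends. If that path were not open at $u$, then $P$ could be open at $u$ only when $v$ is not an end. This would give $2o_u\le1-d_v\le\frac12-o_v$, contrary to $o>1/2$. By symmetry the path is open at $v$ too, and the events exist.

Let $M$ be the largest $W$-weight of a linear forest in $E[S]$ that contains the unit edges of $E[S]$ and has at most one edge from each bundle. Let $M_e\le M$ be the largest weight of such a forest that is open throughout $N(e)$. Taking the expected weight of $P$ gives

$$\sum_{e\in E[S]}W_ep_e\le M-\sum_{e\text{ leaving }S}p_e(M-M_e). \tag{13}$$

To obtain weights on $G'$, split the pair targets of bundles at vertices of $S$ into single targets, and discard the targets inside $S$. Then subtract $M-M_e$ from the weight of each single target $\{e\}$ leaving $S$. These edges now lie in at most one bundle, so negative weights are allowed.

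The resulting vector lies in $Q(G')$. The new vertices have $p$-degree at most $3/2$. For a set containing $s$ or $s'$, inequality (6) follows from (6) for the corresponding set containing $S$, because $S$ is tight. All new parallel edges have an end at $s$ or $s'$.

By induction and (13), $G'$ has a linear forest $F'$ that contains its unit edges and has score at least $W\cdot p-M$. Besides $ss'$, it has at most one edge at each of $s$ and $s'$. If it has none, replace $ss'$ by a forest attaining $M$. Otherwise use a forest attaining $M_e$, where $e$ is one of these edges with $N(e)$ largest.

The result $F$ is acyclic, since $F'$ remains acyclic when $ss'$ is contracted. By openness, each vertex of $S$ has degree at most 2 and at most one edge from its bundle. The score of $F$ exceeds that of $F'$ by at least $M$, as required.

**Case 2: A core exists, and every core contains all edges.** Discard isolated vertices. Then $V$ is the only tight set containing a fractional edge.

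Let $\tau\le4$ be the number of vertices at which (7) or (8) is tight. As $p$ is extreme, there are at most $\tau+1$ fractional edges. If $\tau=4$, these four vertices have $p$-degree $3/2$, and every other vertex has two unit edges. The four bundles are empty, since otherwise degree $3/2$ would require (7) and a unit edge. On the fractional edges, the equation for $V$ is then half the sum of the four vertex equations. So in all cases there are at most four fractional edges.

Contract the unit edges to get a multigraph $K$, which is loopless by (6). On $K$, the vector $p$ is a convex combination of spanning trees. There is no cut vertex, since each side of it would give a smaller tight set with a fractional edge. Hence $K$ is a set of parallel edges, a cycle of length three or four, or a triangle with one edge doubled. All its spanning trees are paths.

Say that two fractional edges *clash* if they share a bundle, or meet at a vertex of $G$ that has a unit edge. By (10), the edges that clash at one vertex have total value at most 1. It suffices to write $p$ as a combination of trees without clashes. Adding the unit edges to these trees gives linear forests of average score $W\cdot p$.

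For parallel edges, each tree has only one edge. In a cycle of length three or four, any two edges have total value above 1, so there are no clashes.

In the remaining case let $e_1,e_2$ be the parallel edges and $f_1,f_2$ the others, and use the same letters for their values. These sum to 2, and $e_1+e_2<1$, so $f_1$ and $f_2$ do not clash. If no $e_i$ clashes with an $f_j$, any decomposition will do. Otherwise suppose $e_1$ clashes with $f_1$, and take the trees

$$\{e_1,f_2\},\quad\{e_2,f_1\},\quad\{e_2,f_2\},\quad\{f_1,f_2\}$$

with coefficients $e_1$, $\,1-f_2$, $\,e_2+f_2-1$ and $f_1+f_2-1$. These are nonnegative, sum to 1, and reproduce $p$.

A clash of $e_2$ with $f_1$ would occur at the same vertex as that of $e_1$ with $f_1$. It would give $e_1+e_2+f_1\le1$, and so $f_2\ge1$.

Next, any clash of $e_i$ with $f_j$ implies $2(e_i+f_j)+e_{3-i}\le2$. At a vertex with a unit edge this holds because $e_i+f_j\le1/2$. Any other vertex is also incident with $e_{3-i}$, and (10) applies. If $f_2$ clashed with $e_1$ or $e_2$, we could add two such inequalities, and the left sides would sum to more than 4. So none of the four trees has a clash.

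**Case 3: There is no core.** Tight sets now contain only unit edges. The number of fractional edges is therefore at most the number of vertices at which (7) or (8) is tight. Each of these vertices has at least two fractional edges, so equality holds, and the fractional edges form disjoint cycles on these vertices. Each vertex of a cycle is one of two kinds.

- A *tip* has an empty bundle, one unit edge, and two fractional edges of total value $1/2$.
- A *hinge* has just two edges, which form its bundle and have total value 1.

An even cycle could be perturbed alternately up and down, so all cycles are odd. In particular, on a cycle of tips every edge has value $1/4$.

For a tip $u$, let $u'$ be the other end of its unit path. Then $u'$ is a tip or has no fractional edge. By (6), no fractional edge joins $u$ to $u'$.

We give each edge a set of *colors* in $[0,1)$, so that the edges of each color form a linear forest. Unit edges receive all colors.

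*Step 1: cycles of tips.* Treat the four quarters of $[0,1)$ as colors 1 to 4, and give one to each edge in turn. A color is unavailable for $uv$ if a fractional edge at $u$ or $v$ has it, or, failing that, if $u$ and $v$ are the ends of a path in that color. The latter requires a fractional edge of that color at $u'$.

Suppose all four colors are unavailable. After renaming, the other fractional edge $ux$ at $u$ has color 1, and the other one at $v$ has color 2. The fractional edges at $u'$ have colors 3 and 4, and in both these colors a path has ends $u$ and $v$. One of 3 and 4 is on no fractional edge at $x$. Since $x\ne v$, we may recolor $ux$ with it. Now color 1 is on no fractional edge at $u$, $v$ or $u'$, so it is available for $uv$.

*Step 2: other edges between tips.* These form paths, and we process each path from one end. When $e=uv$ is reached, no fractional edge at its forward end $v$ has been colored. Exclude the colors on fractional edges at $u$, of measure at most $\frac12-p_e$, and those at $v'$, of measure at most $\frac12$. Give $e$ a set of measure $p_e$ from what remains. In these colors the component of $v$ was just its unit path, so no cycle arises.

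*Step 3: edges at hinges.* Give each edge between a tip and a hinge a set of measure $p_e$, disjoint from that of the other fractional edge at the tip. Such an edge has value below $1/2$, so every hinge is adjacent to another hinge.

The edges between hinges form paths and whole cycles. Proceed along each, giving every edge the complement of the set of the edge before it. On a whole cycle, start with any set of measure $p_e$. The last edge is an exception: it receives the complement of the *intersection* of the sets of its two neighbors.

A cycle through a hinge would contain such a last edge and both its neighbors, and no color does. So every color is a linear forest.

Choose a color uniformly at random. Each edge is present with probability $p_e$, except that a last edge may be present more often. A last edge lies in two bundles, so its weight is nonnegative. The only pair targets are at hinges, and they are met with probability $1=p(A)$. Hence some color has score at least $W\cdot p$. This completes the induction.

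**Running time** Submodular minimization separates (6), and finds a tight set containing a given fractional edge when one exists. So the extreme point, and a core if there is one, can be found in polynomial time [8].

On a core we can optimize exactly. We try all choices of edges at the at most four vertices that are not free, include the unit edges, and complete each valid choice by the greedy algorithm for forests. This computes $M$ and $M_e$, and solves the problem outright if the core found contains all edges.

In Case 3, always taking the leftmost available colors divides $[0,1)$ into $O(|E|)$ intervals, and we try one color from each.

Every step makes at most one recursive call, so there are $O(|E|)$ steps. Each step multiplies the total absolute weight by at most a polynomial factor and introduces no new denominators in the weights. All numbers therefore have polynomial length. □
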